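# ENERGY WELLS OF MATCHING CONTROL LAWS FOR A BALL AND BEAM SYSTEM

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note determines how much stability the closed loop energy of a matching control law can certify for a ball and beam with a finite track on one side of the pivot, bounded tilt, and unrestricted torque. The union of all energy wells, over all equilibria, is found exactly and has infinite volume. Every single well, however, obeys an explicit volume bound, whatever free functions are chosen. In the limit of small tilt the bound has the correct order, and for short tracks the best constant is found. Gyroscopic forces remove the bound.

**Keywords:** Nonlinear control, mechanical systems, region of attraction

## 1. THE MATCHING CONDITION AND ITS WELLS

This note concerns the infinite-dimensional family of control laws found by Andreev, *et al.* (2000) for a ball and beam system. Those authors name a large basin of attraction as a goal and ask how to choose a good member of the family. We ask how far the family reaches: which states can its Lyapunov functions certify, and how many can one of them certify at once?

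A feedback law on a configuration space $Q$ is a *matching law* (Auckly, *et al.*, 2000) if the closed loop is

$$\widehat\nabla_{\dot\gamma}\dot\gamma+\widehat c(\dot\gamma)+\widehat{\operatorname{grad}}\,\widehat V=0 \tag{1}$$

for a metric $\widehat g$, a function $\widehat V$, and a map $\widehat c$ which is odd in the velocity. The energy $\widehat H=\frac12\widehat g(\dot\gamma,\dot\gamma)+\widehat V$ then has derivative $-\widehat g(\widehat c(\dot\gamma),\dot\gamma)$.

Suppose that $\widehat g$ and $\widehat V$ are smooth on an open set $O\subset Q$, with $\widehat g$ positive definite. Let $B$ be a component of $\{\widehat V<0\}$ which has compact closure in $O$ and contains exactly one critical point of $\widehat V$. We call

$$W=\{(q,v):\ q\in B,\ \widehat H(q,v)<0\}$$

a *well*, and the critical point its *equilibrium*. The level zero is no restriction, since a constant may be added to $\widehat V$.

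Auckly and Kapitanski (2000) pose the problem of estimating the set of states which converge without leaving an operating range. They discuss, with reservations, its volume and its inscribed radius. For related ball and beam models, Barbu, *et al.* (1997) obtain global stability on an infinite beam by saturation, and Aoustin and Formal'skii (2009) attain the largest basin for the linearized system with bounded input. Gordillo, *et al.* (2002) tune an energy shaping law of the type of Ortega, *et al.* (2002) to keep the ball on the beam from any initial position with zero velocity. Laws of that type add to (1) a *gyroscopic* force, quadratic in the velocity and doing no work. Woolsey, *et al.* (2004) use gyroscopic forces to enlarge basins.

These results concern particular laws. Theorems 2–4 below concern the whole family (1). We know of no earlier upper bound of this kind.

## 2. THE BALL AND BEAM SYSTEM

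Let $s$ be the rescaled distance from the ball to the pivot and $\alpha$ the tilt of the beam. Fix $0<\ell<L$ and $0<a<\pi/2$, and take

$$Q=\{\ell<s<L,\ |\alpha|<a\}.$$

Assume that the driving linkage has no dead point for $|\alpha|<a$. The torque, on which no bound is imposed, then assigns $\ddot\alpha$ freely. Put $x=s+\alpha$, $p=\dot x$, $\omega=\dot\alpha$. The remaining equation of motion in Andreev, *et al.* (2000) is

$$\dot p=\tfrac52\,s\,\omega^2-\sin\alpha. \tag{2}$$

States are written $(q,p,\omega)$, with $q=(s,\alpha)$.

Let $Z=\widehat{\operatorname{grad}}\,x$. Equation (1) gives $\ddot x=\frac12(\mathcal L_Z\widehat g)(\dot\gamma,\dot\gamma)-dx(\widehat c)-Z\widehat V$. The matching equations are therefore $dx(\widehat c)=0$ and

$$\mathcal L_Z\widehat g=2\widehat\nabla dx=5s\,d\alpha^2,\qquad Z\widehat V=\sin\alpha. \tag{3}$$

Formulas (4) and (5) below are the general solution of Andreev, *et al.* (2000), written in diagonal form with $m=\mu_1$. We need to know that they hold throughout every well, and that the whole well is attracted to its equilibrium. For local attraction in general systems with two degrees of freedom, see Grillo, *et al.* (2016).

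**Theorem 1.** *For every well there are coordinates $(y,\alpha)$ in which*

$$B=\{y\in I,\ \alpha_-(y)<\alpha<\alpha_+(y)\},$$

*where $I\subset(\ell,L)$ is an interval and $\alpha_-<0<\alpha_+$. Let $D=\partial/\partial\alpha$ at fixed $y$. After multiplying $\widehat H$ by a positive constant,*

$$Dm=\frac{5m}{\kappa},\qquad D\psi=-\kappa\psi,\qquad dy=\psi\,(dx-\kappa s\,d\alpha), \tag{4}$$

$$\widehat g=\frac{dx^2}{m}+E\,dy^2,\qquad DE=\frac{5}{\kappa m\psi^2},\qquad D\widehat V=\frac{\kappa s\sin\alpha}{m}. \tag{5}$$

*Here $E>0$, and $m,\kappa,\psi$ are positive and locally depend only on $\alpha$. On $\alpha=0$ one has $m=\psi=1$ and $y=s$. Conversely, (4) and (5) imply (3).*

*With $\widehat c(v)=dy(v)\,\widehat{\operatorname{grad}}\,y$, every trajectory starting in $W$ stays in $W$ and tends to rest at the equilibrium.*

*Proof.* Put $m=\widehat g(Z,Z)=Zx>0$. By (3), $dm=5s\,(Z\alpha)\,d\alpha$. Thus $m$ is locally a function of $\alpha$, and $Z\alpha=m'(\alpha)/(5s)$.

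Since $Zx$ has a positive minimum on $\overline B$, the integral curve of $Z$ through a point of $B$ reaches $\partial B$ in both directions. Call this segment an *arc*. On an arc, $\widehat V$ vanishes at the ends and is negative inside. Since $Z\widehat V=\sin\alpha$, the tilt is negative at some point and positive at a later one. By uniqueness for ordinary differential equations, $Z\alpha$ vanishes either everywhere or nowhere on the closed arc. Hence $Z\alpha>0$.

Each arc therefore crosses $\alpha=0$ once, transversally, at a point $(y,0)$. This defines the coordinates. The set $I=y(B)$ is connected, so $m$ is constant on $B\cap\{\alpha=0\}$, and we scale this constant to 1.

Define $\kappa=5m/m'$, so that $Dx=\kappa s$, and define $\psi$ by (4). Then $D(\psi s)=-\psi$. Thus $y=\psi s+\int_0^\alpha\psi$, which gives the formula for $dy$. Since $Zy=0$, the forms $dx$ and $dy$ are orthogonal, and $\widehat g$ has the stated form. Using $Z=(m/\kappa s)D$ and $\mathcal L_Zdx=dm$, one finds

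$$\mathcal L_Z\widehat g-5s\,d\alpha^2=\Big(ZE-\frac{5}{\kappa^2s\psi^2}\Big)dy^2 .$$

This proves (5) and the converse.

The stated $\widehat c$ satisfies $dx(\widehat c)=0$ and gives $d\widehat H/dt=-\dot y^2$. On the other hand, along any solution of (2),

$$\frac{d\widehat H}{dt}=\dot y\,\big(E\ddot y+\tfrac12\dot E\dot y+\Phi\big),\qquad \Phi=\partial_y\widehat V-\frac1{m\psi}\Big(\sin\alpha+\frac{5p\omega}{2\kappa}\Big).$$

By continuity, at every state the closed loop satisfies

$$E\ddot y+\tfrac12\dot E\dot y+\Phi=-\dot y. \tag{6}$$

Let $w(y)$ be the value of $\widehat V$ at $\alpha=0$. Since $\partial_ys=1/\psi$,

$$\partial_y\widehat V=w'(y)+\int_0^\alpha\frac{\kappa\sin\alpha}{m\psi}\,d\alpha\ \ge\ w'(y).$$

Consider a trajectory in $W$ with $\dot y\equiv0$. It has $p=\kappa s\omega$ and $\Phi=0$. It is a conservative motion on one arc, so it either rests at $\alpha=0$ or oscillates through $\alpha=0$. For an oscillation, $\Phi=0$ gives $w'(y)<0$ at the lowest tilt and $w'(y)\ge0$ at $\alpha=0$, a contradiction. So the trajectory is at rest, with $w'(y)=0$. The sets $\{q\in B,\ \widehat H\le-\varepsilon\}$ are compact, and LaSalle's principle finishes the proof. ∎

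Set $F=-m\widehat V$ and $\zeta=\psi\sqrt{mE}$. The fiber of $W$ over a point of $B$ is the ellipse

$$p^2+\zeta^2(p-\kappa s\omega)^2<2F. \tag{7}$$

## 3. THE UNION OF THE WELLS

Call a state *recoverable* if some locally integrable torque produces a motion which starts there, stays in $Q$, and tends to rest at a point $(s_1,0)\in Q$. The *reverse* of $(q,p,\omega)$ is $(q,-p,-\omega)$. Wells are invariant under reversal. So a state can lie in a well only if it and its reverse are both recoverable.

A *ramp* through $q$ is a curve $\alpha=A(x)$, $x_-\le x\le x_+$, which lies in $Q$ and passes through $q$ at an interior point $x_q$, with $A$ Lipschitz and nondecreasing. On a ramp $s=x-A$. Define

$$n=\exp\Big(-5\int_{x_q}^x sA'^2\,dx\Big),\qquad J=\exp\int_{x_q}^x\frac{dx}{s},$$

$$b_\pm=\int_{x_q}^{x_\pm}n\sin A\,dx,\qquad \eta=\int_{x_q}^{x_-}J^2\,dn\ \ge0 .$$

The function $n$ is the integrating factor familiar from virtual holonomic constraints (Shiriaev, *et al.*, 2005). Taking suprema over ramps through $q$, put

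$$K_1(q)=\sup b_+,\qquad K_0(q)=\sup\frac{\min(b_-,b_+)}{1+\eta}.$$

**Theorem 2.**

*(a) A state with $p\omega>0$ lies in some well if and only if $p^2/2<K_1(q)$. A state with $p\omega\le0$ lies in some well if and only if $p^2/2<K_0(q)$. When $\alpha=0$, the equilibrium may be placed at $q$.*

*(b) A state and its reverse are both recoverable if and only if $p^2/2<K_1(q)$.*

*(c) $K_0>0$ exactly where $K_1>0$. Where $\alpha\ge0$, one has $0<K_0<K_1$.*

Thus, when $p\omega>0$ or $p=0$, the necessary condition above is also sufficient. In particular, suppose the ball crosses its target on a level beam with $p,\omega>0$. If any torque can recover it, so can a matching law, since the proof of necessity in (b) uses only the state with $p\ge0$.

*Proof.* We begin with two observations.

(i) The numbers $b_\pm,\eta$ depend continuously on $A'\in L^2$. At the cost of an arbitrarily small change in them, a ramp may be made smooth, with $A'>0$ and any prescribed positive value of $A'(x_q)$.

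(ii) The left half of a ramp may be chosen to make $b_-$ arbitrarily large. Moving left from $q$, keep $s$ constant until $\alpha<0$. Next use slope $\delta^{-2}$ over a length $\delta^3$, which multiplies $n$ by at least $e^{5\ell/\delta}$. Finish with constant tilt over a short fixed length, and let $\delta\to0$.

*Part (a).* We claim that a state lies in a well if and only if some smooth ramp with $A'>0$ satisfies

$$p^2+\eta\,\big(p-\omega/A'(x_q)\big)^2<2\min(b_-,b_+). \tag{8}$$

In a well, the arc through $q$ is a ramp with $A'=1/(\kappa s)$, $n=m(q)/m$ and $J=\psi(q)/\psi$. By (5),

$$b_\pm=m(q)\big(\widehat V(x_\pm)-\widehat V(q)\big),\qquad \eta=m(q)\psi(q)^2\big(E(q)-E(x_-)\big). \tag{9}$$

So $b_\pm=F(q)$ and $\eta\le\zeta(q)^2$, and (7) implies (8).

Conversely, (8) forces $A(x_-)<0<A(x_+)$. Define $\kappa(\alpha)=1/(sA')$ along the ramp and extend it to a smooth positive function. With $m,\psi,y$ given by (4), the ramp lies on a curve $y=s_0$. Solve (5) with the data

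$$E=\varepsilon\ \text{ on }\ \alpha=A(x_-),\qquad \widehat V=N(y-s_0)^2-h\ \text{ on }\ \alpha=0 .$$

Choose the constant $h$ so that $2F(q)$ lies strictly between the two sides of (8). By (9), $\widehat V>0$ at both ends of the ramp. Take a thin $(y,\alpha)$-rectangle around the ramp. For large $N$, $\widehat V$ is positive on its whole boundary, and the only critical point inside is $(s_0,0)$. This gives a well, and (7) holds for small $\varepsilon$. The claim is proved.

If $p\omega>0$, use (ii), and then (i) with $A'(x_q)=\omega/p$. If $p\omega\le0$, the square multiplying $\eta$ in (8) is at least $p^2$, and it tends to $p^2$ as $A'(x_q)\to\infty$. This proves (a).

*Part (c).* The first statement follows from (ii). If $\alpha(q)\ge0$, every strictly increasing ramp has $b_+>0$, so $0<K_1<\infty$. Were $K_0=K_1$, there would be ramps with $\eta\to0$ and $b_-\ge K_1/2$. As $J$ is uniformly bounded below, these have $n(x_-)\to1$, and so $\int_{x_-}^{x_q}A'^2\to0$. Then $A(x_-)\to\alpha(q)\ge0$ and $\limsup b_-\le0$, a contradiction.

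*Part (b).* Suppose $p^2/2<K_1(q)$. By (a) and (c), some state $(q,p,\omega')$ lies in a well, along with its reverse. A short strong torque changes $\omega$ to $\omega'$ with an arbitrarily small change in $q$ and $p$. Wells are open, so Theorem 1 gives recoverability of both states.

For the converse, take whichever of the two states has $p\ge0$, and a motion recovering it. Translating ramps shows that $K_1$ is lower semicontinuous. It is positive at the limit point, so at some time $t_1$

$$p(t_1)^2/2<K_1(q(t_1)). \tag{10}$$

Increase the initial $p$ by a small $\varepsilon>0$, keeping the function $\alpha(t)$. The motion still lies in $Q$ on $[0,t_1]$ and satisfies (10). If $p$ has a first zero in this interval, then (2) gives $\alpha\ge0$ there, and (10) holds slightly earlier. We may therefore assume $p>0$ on $[0,t_1]$.

The path is now a graph $\alpha=A(x)$, not necessarily monotone, and $k=p^2/2$ satisfies

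$$k'=5sA'^2k-\sin A .$$

Using (10), append the right half of a ramp whose $b_+$ exceeds the current value of $k$. Continue $k$ by the same equation. It reaches zero, for the first time at some $x_+$.

Let $\bar A$ be the running maximum of $A$ on $[x_q,x_+]$, and let $\bar s=x-\bar A$. Then $\bar s\le s<L$. If $\bar A(x)=A(x')$ with $x'\le x$, then $\bar s(x)\ge s(x')>\ell$. So $\bar A$ is the right half of a ramp.

Almost everywhere, either $\bar A'=0$, or $\bar A=A$ and $\bar A'=A'$. Hence $k'\ge5\bar s\bar A'^2k-\sin\bar A$. Multiplying by the factor $n$ of $\bar A$ and integrating gives $b_+\ge k(x_q)=(p+\varepsilon)^2/2$. ∎

## 4. THE SIZE OF ONE WELL

Theorem 2 places no bound on $\omega$, which is natural since the beam is actuated. A single well behaves differently. Measure volume by $ds\,d\alpha\,d\dot s\,d\dot\alpha=ds\,d\alpha\,dp\,d\omega$, and put

$$\Lambda=\ln\frac L\ell,\qquad T=\Lambda+\frac{2a}{\ell},\qquad \Delta=(L-\ell+2a)\sin a .$$

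For $q\in B$, let $\Omega(q)=\sup\{\omega:(q,0,\omega)\in W\}$.

**Theorem 3.** *Every well satisfies*

$$\operatorname{vol}W\le\frac{2\pi}5\,e^{a/\ell}\,\big(1+\sqrt{2T}\big)\big((L+a)\Lambda-L+\ell\big)\sin a, \tag{11}$$

$$\iint_B\Omega\,ds\,d\alpha\le\frac15\,e^{a/\ell}\,\Lambda\,(\pi+T)\sqrt{2\Delta}. \tag{12}$$

*Proof.* Put $\nu=\ln m$ and $\tau=-\ln\psi$. Both increase along arcs, with $d\nu=5\,d\alpha/\kappa$ and $d\tau=dx/s$. Write $\zeta=\cot\phi$ with $0<\phi<\pi/2$, and let $G=\sin\phi\cos\phi$.

The ellipse (7) has area $2\pi F\tan\phi/(\kappa s)$, and $ds\,d\alpha=dy\,d\alpha/\psi$. Thus

$$\operatorname{vol}W=\frac{2\pi}5\int_I\int_{\rm arc}\frac{F\tan\phi}{\psi s}\,d\nu\,dy. \tag{13}$$

Since $D\ln(\psi s)=-1/s$, we have $\psi s\ge ye^{-a/\ell}$. Therefore

$$\operatorname{vol}W\le\frac{4\pi}5\,e^{a/\ell}\int_IS(y)\,\frac{dy}y,\qquad S(y)=\frac12\int_{\rm arc}F\tan\phi\,d\nu. \tag{14}$$

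Along an arc, (5) gives $d(\zeta^2)=(1+\zeta^2)\,d\nu-2\zeta^2d\tau$. So

$$d\phi=G\,d\tau-\tfrac12\tan\phi\,d\nu,\qquad dF=F\,d\nu-\sin\alpha\,dx. \tag{15}$$

It follows that

$$d(F\sin^2\phi)=2FG^2\,d\tau-\sin^2\phi\,\sin\alpha\,dx,$$

$$d(FG)=\tfrac12F\tan\phi\,d\nu+FG\cos2\phi\,d\tau-G\sin\alpha\,dx .$$

As $F$ vanishes at both ends of the arc, integration yields

$$2\int FG^2\,d\tau=\int\sin^2\phi\,\sin\alpha\,dx, \tag{16}$$

$$S=\int G\sin\alpha\,dx-\int FG\cos2\phi\,d\tau. \tag{17}$$

Let $M=(L+a-y)\sin a$. Then $\int_{\alpha>0}\sin\alpha\,dx\le M\le\Delta$. Since $m$ increases,

$$F(q)=m(q)\int_q^{x_+}\frac{\sin\alpha}{m}\,dx\le M .$$

Also $\int d\tau=\int(ds+d\alpha)/s\le T$. By (16) and the Cauchy–Schwarz inequality,

$$\int FG\,d\tau\le\Big(\int FG^2d\tau\Big)^{1/2}\Big(\int F\,d\tau\Big)^{1/2}\le M\sqrt{T/2}. \tag{18}$$

As $G\le\frac12$, (17) gives $S\le\frac12M(1+\sqrt{2T})$. Substitution in (14) proves (11).

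Finally, $\Omega=\sqrt{2F}\tan\phi/(\kappa s)$, so

$$\iint_B\Omega\,ds\,d\alpha=\frac15\int_I\int_{\rm arc}\frac{\sqrt{2F}\tan\phi}{\psi s}\,d\nu\,dy .$$

The first equation of (15) gives $\int\tan\phi\,d\nu\le\pi+T$, and (12) follows. ∎

Take a closed rectangle of positive area in $Q\cap\{\alpha\ge0\}$, and a number $\omega_0$. The states $(q,0,\omega_0)$ over the rectangle form a compact set, and by Theorem 2 each of them lies in a well. In particular, the union of the wells has infinite volume. By (12), once $|\omega_0|$ is large, no well contains the whole compact set. So tuning cannot produce wells which exhaust their union.

The obstruction comes from the equation for $E$ in (5). Chang (2014) observed that the actuated block of the shaped mass matrix drops out of the matching equations when gyroscopic forces are allowed. Here this can be seen directly.

Given a well, replace $E$ by $\varepsilon^2E$ in $\widehat H$ and in (6), and let (6) define the torque. Again $d\widehat H/dt=-\dot y^2$, and the proof of attraction in Theorem 1 is unchanged. The closed loop differs from (1), for the new metric, by a gyroscopic force. The volume is multiplied by $1/\varepsilon$. Thus the supremum of the certified volume is finite without gyroscopic forces and infinite with them.

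## 5. THE LARGEST WELLS

Let $\mathcal V(a)$ be the supremum of the volumes of all wells, with any equilibrium. For fixed $\ell$ and $L$, let $v_-$ and $v_+$ be the lower and upper limits of $\mathcal V(a)/a$ as $a\to0$. Small tilt is the natural regime: the linkage described in Andreev, *et al.* (2002) allows about $0.06$ radians.

**Theorem 4.** *There is an absolute constant $C_0>0$ such that*

$$C_0\big(1+\sqrt\Lambda\big)\le\frac{v_\pm}{(L-\ell)\Lambda}\le\frac{2\pi}5\big(1+\sqrt{2\Lambda}\big).$$

*As $\Lambda\to0$, both ratios tend to $\pi/(5\sqrt2)$.*

*Proof.* The right inequality follows from (11), since $L\Lambda-L+\ell\le(L-\ell)\Lambda$.

*Step 1: a family of wells.* Let $\tau_0(r)$ and $\nu_0(r)$ be smooth nondecreasing functions on $[-2,2]$ which vanish on $[-1,1]$ and satisfy $\tau_0'\nu_0'=0$. Thus they increase in turn. Let $\chi\ge0$ be smooth, even, and supported in $[-1,1]$, with $\int_0^1\chi=1$. Put $\beta=(a-a^{5/4})\chi+a^3$. Define functions of $r$, vanishing at $0$, by

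$$\tau'=\tau_0'+\beta,\qquad \nu'=\nu_0'+5\beta,\qquad \alpha'=\sqrt{\tau'\nu'/5}.$$

For $|r|\ge1$ we have $|\alpha|=a-a^{5/4}+O(a^{3/2})$. Hence $|\alpha|<a$ throughout when $a$ is small. The functions $\kappa=d\tau/d\alpha$, $m=e^\nu$, $\psi=e^{-\tau}$ satisfy (4). Equations (5) are solved by

$$E=\varepsilon+\int_{-2}^re^{2\tau-\nu}d\nu,\qquad \widehat V=-a\,h(y)+\int_0^re^{-\nu}s\sin\alpha\,d\tau .$$

Here $\varepsilon>0$, and $h$ is smooth on an interval $[y_0,y_1]\subset(\ell,L)$. It is zero at the ends, positive inside, and has one critical point.

As $a\to0$, uniformly in $(y,r)$,

$$s\to ye^{\tau_0},\qquad \widehat V/a\to U-h,\qquad \zeta\to\zeta_0,$$

where

$$U=y\,\Big|\int_0^re^{\tau_0-\nu_0}d\tau_0\Big|,\qquad \zeta_0^2=e^{\nu_0-2\tau_0}\Big(\varepsilon+\int_{-2}^re^{2\tau_0-\nu_0}d\nu_0\Big).$$

Call $h$ *admissible* if, for each $y\in[y_0,y_1]$ and on each side of $r=0$, $U$ exceeds $h(y)$ before $ye^{\tau_0}$ leaves $(\ell,L)$. By compactness, an admissible $h$ gives a well for all small $a$. By (13),

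$$v_-\ge\frac{2\pi}5\iint\frac{e^{\nu_0}\,(h-U)_+}{\zeta_0}\,d\nu_0\,\frac{dy}y. \tag{19}$$

In both choices below, $\nu_0=0$ for $r<0$, and $\tau_0$ rises there from $-\Lambda$ to $0$. On that side, admissibility means $h<y-\ell$.

*Step 2: one rise.* For $r>1$, let $\nu_0$ rise to $\ln3$, and then let $\tau_0$ rise to $\Lambda$. Admissibility means

$$h<\min\big(y-\ell,\ (L-y)/3\big).$$

The right side has integral $(L-\ell)^2/8$ over $(\ell,L)$, and admissible functions approximate it. While $\nu_0$ rises, $U=0$ and $\zeta_0^2=(1+\varepsilon)e^{\nu_0}-1$. As $\varepsilon\to0$, the inner integral in (19) tends to $2\sqrt2\,h$. Hence

$$v_-\ge\frac{\pi}{5\sqrt2}\,\frac{(L-\ell)^2}{L}. \tag{20}$$

Since $(L-\ell)/L=1-e^{-\Lambda}$, this proves the left inequality for $\Lambda\le30$.

*Step 3: many rises.* Let $\Lambda\ge30$, $\sigma=\Lambda/10$, $N=\lfloor\sigma\rfloor$ and $\varepsilon=1$. For $r>1$, first let $\nu_0$ rise to $\Lambda+1$. Then let $\tau_0$ rise to $\Lambda$, pausing at $\tau_0=5\sigma+j$ for $j=0,\dots,N-1$. During each pause let $\nu_0$ rise by $1/N$.

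Take $[y_0,y_1]=[\ell e^{2\sigma},\ell e^{3\sigma}]$. Choose $h\le\ell/10$, with $h\ge\ell/20$ on a set of $dy/y$-measure $\sigma/2$. This is admissible, because $y-\ell$ and $e^{-\Lambda-2}(L-y)$ both exceed $\ell/10$.

During the pauses, $U\le e^{-\Lambda-1}\ell e^{9\sigma}<\ell/50$. So $e^{\nu_0}(h-U)\ge L/20$ on the chosen set. During pause $j$,

$$\zeta_0^2\le e^{2-2j}\Big(2+\frac1N\sum_{i=0}^je^{2i-1}\Big)\le e^2\Big(2e^{-2j}+\frac1N\Big).$$

If $j\ge(N-1)/2$, then $e^{-2j}\le1/N$, and so $\zeta_0\le5/\sqrt N$. These pauses raise $\nu_0$ by at least $\frac12$ in total. Now (19) gives $v_-\ge\pi L\sigma\sqrt N/1000$, which proves the left inequality for $\Lambda\ge30$.

*Step 4: the constant for short tracks.* Consider any well with $T<1$, and put $R=T^{-2/3}$. The implied constants below are absolute. On each arc define

$$M_-(y)=\int_{\alpha<0}|\sin\alpha|\,dx,\qquad M_+(y)=\int_{\alpha>0,\ m\le R}\sin\alpha\,dx,$$

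and let $\Sigma=M_-+M_+$.

By (15), $d\ln\sin\phi\le d\tau-\frac12d\nu$. So $G\le e^TR^{-1/2}$ where $m>R$. Elsewhere use $\sqrt8\,G\le1+\sin^2\phi$. By (16),

$$\int_{\alpha>0}\sin^2\phi\,\sin\alpha\,dx\le M_-+\Delta T .$$

Together with (17) and (18), these estimates give

$$S(y)\le\Sigma(y)/\sqrt8+O(\Delta T^{1/3}). \tag{21}$$

Next we compare two arcs. We claim that

$$w(y')\le w(y)\quad\Longrightarrow\quad M_\pm(y)\le M_\pm(y')+O(\Delta T^{1/3}). \tag{22}$$

The function $w$ has one critical point and vanishes at the ends of $I$. Hence $w\le w(y)$ between $y$ and $y'$. Let $\alpha^*$ be the minimum of the lower semicontinuous function $\alpha_+$ on that closed interval, attained at $y''$.

For $0\le\alpha<\alpha^*$, the functions $m$ and $\kappa$ agree on all these arcs. So the measures $\sin\alpha\,dx=\kappa s\sin\alpha\,d\alpha$ on any two of them differ by a factor of at most $e^\Lambda$.

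On the arc $y''$, the integral of $\sin\alpha\,dx/m$ from $0$ to $\alpha^*$ is $|w(y'')|\ge|w(y)|$. On the arc $y$ it is therefore at least $e^{-\Lambda}|w(y)|$. The rest of that arc, beyond $\alpha^*$, contributes at most $\Lambda|w(y)|\le\Lambda\Delta$. Consequently

$$M_+(y)\le e^\Lambda M_+(y')+R\Lambda\Delta .$$

The same argument applies on the side $\alpha<0$, where $m\le1$. This proves (22).

Now let $y<y'$ be any points of $I$. We have $M_-(y)\le(y-\ell+a)\sin a$ and $M_+(y')\le(L+a-y')\sin a$. Applying (22) to the arc with the larger value of $w$ gives

$$\min\big(\Sigma(y),\Sigma(y')\big)\le M_-(y)+M_+(y')+O(\Delta T^{1/3})\le\Delta'-(y'-y)\sin a,$$

where $\Delta'=\Delta(1+O(T^{1/3}))$ and $\Delta'\ge\Delta\ge\Sigma$. So, for $0<\xi<\Delta'$, the set $\{\Sigma>\xi\}$ has diameter at most $(\Delta'-\xi)/\sin a$. Integration in $\xi$ gives $\int_I\Sigma\,dy\le\Delta'^2/(2\sin a)$. By (14) and (21),

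$$\operatorname{vol}W\le\frac{\pi}{5\sqrt2}\,\frac{\Delta^2}{\ell\sin a}\,\big(1+O(T^{1/3})\big).$$

Divide by $a$, let $a\to0$, and compare with (20) as $\Lambda\to0$. ∎

## 6. CONCLUSION

For a single state with $p\omega>0$ or $p=0$, the wells of matching laws lose only what their symmetry under reversal forces them to lose. For sets of states there is a further loss: no choice of the free functions gives a well larger than (11), although gyroscopic forces do.

If performance is measured by certified volume, the laws of Step 2 are asymptotically optimal for small tilt and a short track. Along each of their arcs, the beam passes between its extreme tilts and $\mu_1$ triples while the ball hardly moves. Their equilibrium lies a quarter of the way along the track.

These bounds concern what the energy certifies. The full basin of a damped closed loop may be larger than its well, and it is not estimated here.

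## REFERENCES

Andreev, F., D. Auckly, L. Kapitanski, A. Kelkar and W. White (2000). Matching control laws for a ball and beam system. *Proc. IFAC Workshop on Lagrangian and Hamiltonian Methods for Nonlinear Control*, Princeton, pp. 161–162. arXiv:math/0003177.

Andreev, F., D. Auckly, S. Gosavi, L. Kapitanski, A. Kelkar and W. White (2002). Matching, linear systems, and the ball and beam. *Automatica*, **38**. arXiv:math/0006121.

Aoustin, Y. and A. Formal'skii (2009). Ball on a beam: stabilization under saturated input control with large basin of attraction. *Multibody System Dynamics*, **21**. arXiv:1003.4831.

Auckly, D. and L. Kapitanski (2000). Mathematical problems in the control of underactuated systems. *CRM Proceedings and Lecture Notes*, **27**. arXiv:math/9910134.

Auckly, D., L. Kapitanski and W. White (2000). Control of nonlinear underactuated systems. *Commun. Pure Appl. Math.*, **53**, 354–369.

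Barbu, C., R. Sepulchre, W. Lin and P. Kokotović (1997). Global asymptotic stabilization of the ball-and-beam system. *Proc. IEEE Conf. on Decision and Control*, San Diego.

Chang, D. E. (2014). On the method of interconnection and damping assignment passivity-based control for the stabilization of mechanical systems. *Regular and Chaotic Dynamics*, **19**, 556–575.

Gordillo, F., F. Gómez-Estern, R. Ortega and J. Aracil (2002). On the ball and beam problem: regulation with guaranteed transient performance and tracking periodic orbits. *Proc. Int. Symp. on Mathematical Theory of Networks and Systems*, Notre Dame.

Grillo, S., L. Salomone and M. Zuccalli (2016). Asymptotic stabilizability of underactuated Hamiltonian systems with two degrees of freedom. arXiv:1604.08475.

Ortega, R., M. Spong, F. Gómez-Estern and G. Blankenstein (2002). Stabilization of a class of underactuated mechanical systems via interconnection and damping assignment. *IEEE Trans. Automat. Control*, **47**, 1218–1233.

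Shiriaev, A., J. Perram and C. Canudas-de-Wit (2005). Constructive tool for orbital stabilization of underactuated nonlinear systems: virtual constraints approach. *IEEE Trans. Automat. Control*, **50**, 1164–1176.

Woolsey, C., C. K. Reddy, A. Bloch, D. E. Chang, N. Leonard and J. Marsden (2004). Controlled Lagrangian systems with gyroscopic forcing and dissipation. *European Journal of Control*, **10**, 478–496.
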